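# The discontinuous leverage effect at market-wide jumps: How much does the cross-section help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence for the discontinuous leverage effect, the covariation of price and volatility jumps, is strongest at market-wide jumps. It comes from estimating the effect stock by stock, at best with error $n^{-1/8}$ from $n$ noisy prices, and pooling the estimates. We ask how accurately the average over $d$ stocks can be estimated when they all jump at once and their returns are arbitrarily correlated. If factor loadings are as regular in time as diffusions and the jump creates no new factor, the minimax error has order $(nd)^{-1/8}\vee n^{-1/4}$. The number and strength of the factors are unrestricted. Although the target involves no covariances between stocks, no sum of single-stock statistics can improve on $n^{-1/8}d^{-1/16}\vee n^{-1/4}$. This slower rate is also the minimax rate over all estimators when only the volatilities, and not the correlations, are regular in time. The bounds match without logarithmic factors.

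*Keywords:* High-frequency data, large panels, market microstructure, market-wide jumps, minimax rate, volatility jump

## 1. Introduction

The discontinuous leverage effect (DLE) of Aït-Sahalia et al. (2017) sums the products of simultaneous jumps in a log price and its squared volatility. Bibinger, Neely and Winkelmann (2019) estimate it under microstructure noise at a rate arbitrarily close to $n^{-1/8}$. In a sample of 320 NASDAQ firms, they find the clearest effect at market-wide jumps, once upward and downward moves are separated. They then regress the firm-level estimates on firm characteristics.

At so slow a rate, a single estimate is imprecise, and much depends on what pooling achieves. At a market-wide jump this is unclear. All volatilities are estimated from the same minutes of trading, so common factors make the errors dependent. Microstructure noise, on the other hand, can be diversified. How much is a cross-section of $d$ stocks worth, and is anything lost by treating the stocks separately?

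The closest earlier result is due to Bibinger et al. (2014). They derive the efficiency bound for an integrated covariance matrix under noise and show that correlated assets improve the estimation of a variance, by a factor $d^{-1/2}$ in asymptotic variance under perfect correlation. Bibinger et al. (2019) develop the corresponding spot estimator. This suggests $(nd)^{-1/8}$ as a benchmark. Their theory keeps $d$ fixed, however, and their weights require a preliminary estimate of the whole matrix. Work on large noisy panels targets the matrix, its principal components or its spectrum; see Xia and Zheng (2018), Dai et al. (2019) and Chen et al. (2020). Lower bounds for a single asset include Munk and Schmidt-Hieber (2010) for volatility under noise and Liu (2026) for leverage under infinite-variation jumps. We know of no earlier minimax result for the DLE in a growing cross-section.

We obtain the following exact orders for the worst-case root mean squared error. Each entry is to be replaced by $n^{-1/4}$ when that is larger.

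| Regular in time | Best sum of single-stock statistics | Best estimator |
|---|---|---|
| Volatilities (Assumption 1) | $n^{-1/8}d^{-1/16}$ | $n^{-1/8}d^{-1/16}$ |
| Volatilities and loadings (Assumptions 1–3) | $n^{-1/8}d^{-1/16}$ | $(nd)^{-1/8}$ |

The benchmark thus holds uniformly over correlation matrices up to $d=n$, where it reaches the rate without noise. Our estimator does not need a consistent estimate of the covariance matrix. It orthogonalizes about $d^{1/3}$ observed return vectors and samples the resulting subspaces at different frequencies. We borrow the idea of estimating a trace after removing a random low-rank subspace from Meyer et al. (2021). The trace-reduction argument behind Proposition 3.1 is related to that of Chen et al. (2025).

The top right entry shows that regular correlations are needed for the gain, even though they do not appear in the target. Its proof constructs an arbitrage-free panel in which a change in volatility is offset by changes in the loadings and in the path of the common factor.

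Section 2 sets out the model. Section 3 constructs the estimator, Section 4 gives the lower bounds and Section 5 concludes. All proofs are in the Appendix.

## 2. Statistical model and assumptions

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the vector of $d$ log prices is
$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+J\,\mathbb 1_{\{t\ge\tau\}},\qquad t\in[0,1].$$
The Brownian motion $W$ has any finite dimension, $\mu$ is progressively measurable, $\sigma$ is adapted and càdlàg, and $J$ is $\mathcal F_\tau$-measurable. Row $\sigma^i$ contains the loadings of stock $i$, and $c=\sigma\sigma^\top$. The time $\tau$ is known, as for a scheduled announcement. To simplify notation, $\tau=1/2$ and $n$ is even. We observe
$$Y_j=X_{j/n}+\epsilon_j,\qquad j=0,\dots,n.$$

The target is
$$\Lambda=\frac1d\sum_{i=1}^d f_i(J^i)\,\big(c^{ii}_\tau-c^{ii}_{\tau-}\big),$$
where the $f_i$ are known 1-Lipschitz functions with $f_i(0)=0$. The choice $f_i(x)=x$ gives the average DLE at $\tau$. The choices $x\vee0$ and $x\wedge0$ give its sign-conditioned versions. Multiplying these by bounded weights covers cross-sectional regression coefficients.

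We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $|\cdot|_{op}$ for the operator norm, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$. The positive semidefinite order is $\preceq$. Fix $K\ge10$. Constants in $\lesssim$ and $\asymp$ depend only on $K$ and on any moment order displayed. Two times are *on the same side* if both lie in $[0,\tau)$ or both in $[\tau,1]$.

**Assumption 1.** For all $i$ and $t$, we have $|\mu_t^i|,\,c_t^{ii},\,|J^i|\le K$. For $s,t$ on the same side and $u<\tau$,
$$\|c_t^{ii}-c_s^{ii}\|_2\le K|t-s|^{1/2},\qquad \big\|J^i-\mathbb E[J^i|\mathcal F_u]\big\|_{12}\le K(\tau-u)^{1/2}.$$
The vectors $\epsilon_j$ are centered and independent of each other and of $\mathcal F$, with $\operatorname{Cov}(\epsilon_j)\preceq KI$ and $\|\epsilon^i_j\|_{12}\le K$.

**Remark 1.** News that is independent of $W$ can be included in $\mathcal F_0$. The condition on $J$ then says that a stock's exposure to the news varies like a diffusion. The noise covariances are unknown and may change at every observation, including at $\tau$. Assumption 1 does not restrict the correlations of the efficient prices.

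**Assumption 2.** For all $i$ and all $s,t$ on the same side, $\|\sigma^i_t-\sigma^i_s\|_4\le K|t-s|^{1/2}$.

**Assumption 3.** A specified one of the following holds:

- (a) $c_\tau\preceq K(c_{\tau-}+I)$;
- (b) $(\mu_t,\sigma_t)_{t\ge\tau}$ is $\mathcal F_\tau$-measurable;
- (c) $d\le n^{3/7}$.

Condition (a) lets factor and idiosyncratic volatilities jump, but excludes a new strong factor. Condition (b) allows new factors, but excludes continuous leverage after $\tau$. Condition (c) allows both. Corollary 3.3 also gives a rate when none of them holds.

## 3. Estimation of the market-wide discontinuous leverage effect

Call a length *admissible* if it equals $2^m/n$ for an integer $m\ge2$. Let $\langle x\rangle$ be the smallest admissible length that is at least $x$. For $x\ge1/n$, we have $x\le\langle x\rangle\le4x$.

### 3.1 Price-jump estimation

Put $h_*=\langle n^{-1/2}\rangle$. As in Lee and Mykland (2012), subtract the mean observation on $[\tau-h_*,\tau)$ from the mean on $[\tau,\tau+h_*)$. Truncate each coordinate to $[-K,K]$ and call the result $\hat J$. Burkholder's inequality, applied to the signal and to the noise, gives
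$$\|\hat J^i-J^i\|_{12}\lesssim h_*^{1/2}+(nh_*)^{-1/2}\lesssim n^{-1/4}.\tag{1}$$

### 3.2 Spot volatility estimation

#### 3.2.1 Pre-averaging on two grids

We apply pre-averaging (Jacod et al., 2009) separately to even and odd observations, which removes the noise bias. On a block $[j_0/n,\,j_0/n+h)$ of admissible length $h=4m/n$, form
$$\frac1m\sum_{j=0}^{m-1}\big(Y_{j_0+2j+2m}-Y_{j_0+2j}\big),\qquad \frac1m\sum_{j=0}^{m-1}\big(Y_{j_0+2j+1+2m}-Y_{j_0+2j+1}\big).$$
The mean overlap of a return in the first sum with a return in the second is
$$\nu_h=\frac h2-\frac1{nm^2}\sum_{j,j'=0}^{m-1}|2j-2j'-1|\in[h/4,h/2].$$
Dividing both averages by $\sqrt{\nu_h}$ gives
$$U=\int g\,dX+\eta,\qquad U'=\int g'\,dX+\eta'.$$
The deterministic weights $g,g'$ are supported on the block, and the noise terms $\eta,\eta'$ are independent. Moreover,
$$0\le g,g'\le\frac2{\sqrt h},\qquad \int gg'=1\le\int g^2,\qquad \operatorname{Cov}(\eta),\operatorname{Cov}(\eta')\preceq\frac{32K}{nh^2}I.\tag{2}$$

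The following example motivates the use of several block lengths.

**Example 1.** Let $c=\mathbf 1\mathbf 1^\top+I$ and let the noise be standard normal. The variance of $U^\top U'$ has order $d^2+d(nh^2)^{-2}$. The first term comes from the common factor and the second from noise in $d$ directions. They balance at $h=n^{-1/2}d^{-1/4}$. Along the single direction $\mathbf 1$, the variance has order $d^2+(nh^2)^{-2}$, so blocks as short as $(nd)^{-1/2}$ can be used there. On its orthogonal complement the signal is weak, and long blocks suffice.

In general the directions are unknown, and the eigenvalues of $c$ can have any order up to $d$, with no gaps between them.

#### 3.2.2 Projections from pilot returns

Choose $k=2^L$ with an integer $L\ge0$, and an admissible window length $b$, such that
$$k^3\le d,\qquad h_*\le b\le4\min(k^{-1},n^{-1/4}),\qquad d\le\begin{cases}n^2,&L=0,\\ n,&L\ge1.\end{cases}\tag{3}$$
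The estimation windows are
$$\mathcal I_-=[\tau-h_*-b,\ \tau-h_*),\qquad \mathcal I_+=[\tau+h_*+\delta,\ \tau+h_*+\delta+b).$$
If $L=0$, set $\delta=0$. If $L\ge1$, each window receives a *pilot*, consisting of $k$ consecutive blocks of length $h_*$. The pilot of $\mathcal I_-$ immediately precedes it. For $\mathcal I_+$ there are three placements.

- **(P1)** Under Assumption 3(a), reuse the pilot of $\mathcal I_-$ and set $\delta=0$.
- **(P2)** Under Assumption 3(b), put the pilot immediately after $\mathcal I_+$ and set $\delta=0$.
- **(P3)** In any case, one may start the pilot at $\tau+h_*$ and set $\delta=kh_*$.

All intervals lie in $[0,1]$ once $n$ exceeds an absolute constant. We assume this, since for bounded $n$ the estimator zero attains all the stated rates.

Fix a window, and let $Z_1,\dots,Z_k$ be the vectors $U$ from its pilot, in time order. For $1\le l\le L$, let $Q_l$ be the orthogonal projection onto $\{Z_1,\dots,Z_{2^l}\}^\perp$. Set $Q_0=I$ and $Q_{L+1}=0$.

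**Proposition 3.1.** *Under Assumptions 1 and 2, with (3) and any of the placements (P1)–(P3), every $t$ in the window satisfies*
$$\mathbb E|Q_lc_tQ_l|^2\lesssim d^2\,2^{-l},\qquad 0\le l\le L.$$

The remaining signal becomes weaker as $l$ grows, so longer blocks can be used. Set
$$h_l=\big\langle 2^{l/2}(nd)^{-1/2}\big\rangle\quad(l<L),\qquad h_L=\big\langle n^{-1/2}(k/d)^{1/4}\big\rangle.$$
Divide the window into $N_l=b/h_l$ blocks of length $h_l$, and let $S_l$ be the average of $UU'^\top$ over them. Define
$$\hat c=\sum_{l=0}^L\big(Q_lS_lQ_l-Q_{l+1}S_lQ_{l+1}\big).\tag{4}$$

### 3.3 Discontinuous leverage effect

With $\hat c_\pm$ computed on $\mathcal I_\pm$, the estimator is
$$\hat\Lambda=\frac1d\sum_{i=1}^df_i(\hat J^i)\big(\hat c_+^{ii}-\hat c_-^{ii}\big).$$
Call an estimator *additive* if it is a sum of integrable statistics, each computed from the observations of one stock. For $L=0$, $\hat\Lambda$ is additive.

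**Proposition 3.2.** *Suppose that Assumption 1 and (3) hold. If $L\ge1$, suppose also that the conditions of Proposition 3.1 hold. Then*
$$\mathbb E(\hat\Lambda-\Lambda)^2\lesssim b+\delta+\frac1{b\,n^{1/2}d^{1/4}k^{3/4}}.$$

**Corollary 3.3.**

1. *Under Assumption 1, an additive estimator has root mean squared error $\lesssim n^{-1/8}d^{-1/16}\vee n^{-1/4}$.*
2. *Under Assumptions 1–3, an estimator has error $\lesssim(nd)^{-1/8}\vee n^{-1/4}$.*
3. *Under Assumptions 1 and 2 alone, with $n^{3/7}\le d\le n$, an estimator has error $\lesssim n^{-7/44}d^{-1/22}$.*

In terms of rates, part 2 makes $d\le n$ stocks worth as much as observing one stock $d$ times as often. The tuning parameters depend only on $n$ and $d$. For $d=320$, the pilot has four return vectors.

## 4. Lower bounds

In this section $f_i(x)=x$. The constructions have positive price jumps, so they apply equally to $f_i(x)=x\vee0$. They use zero drift and independent standard normal noise.

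**Proposition 4.1.** *Consider the models satisfying Assumptions 1, 2, 3(a) and 3(b). The worst-case root mean squared error is*

1. *$\gtrsim(nd)^{-1/8}\vee n^{-1/4}$ for every estimator;*
2. *$\gtrsim n^{-1/8}d^{-1/16}\vee n^{-1/4}$ for every additive estimator.*

Both bounds already hold in a one-factor model with known, equal betas. Part 2 applies to every fixed weighted average of univariate DLE estimators, however they are tuned.

**Proposition 4.2.** *Over the models satisfying Assumptions 1 and 3(b), every estimator has worst-case root mean squared error $\gtrsim n^{-1/8}d^{-1/16}\vee n^{-1/4}$.*

The proof redraws the loadings on a common factor at intervals of order $n^{-1/2}d^{-1/4}$. The main difficulty is that each factor return leaves a lasting displacement in the prices. This displacement reveals part of the loadings and could be used to filter the noise. We therefore also randomize the second and fourth moments of the loadings.

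Corollary 3.3 and Propositions 4.1 and 4.2 together give the main result.

**Corollary 4.3.** *The minimax root mean squared error for $\Lambda$ has order*
$$n^{-1/8}d^{-1/16}\vee n^{-1/4}\quad\text{under Assumption 1},$$
$$(nd)^{-1/8}\vee n^{-1/4}\quad\text{under Assumptions 1–3}.$$
*Among additive estimators, it has the first order in both cases.*

## 5. Conclusion

At a market-wide jump, a large cross-section improves the rate at which the average DLE can be estimated, even when returns share strong factors. Pooling single-stock estimates gains at most $d^{1/16}$ in the worst case. Joint estimation gains $d^{1/8}$ when the loadings are regular, and this regularity cannot be dropped.

We do not know whether Corollary 3.3(3) is sharp. It concerns very large panels with both new factors and continuous leverage. Our model also assumes synchronous observations and no further price jumps near $\tau$. Relaxing these conditions and deriving a feasible limit theorem would be the next steps toward an empirical application.

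## Appendix A. Proofs

For a block with weight $g$, write $\xi=\int g\sigma\,dW$ and $\xi^{(s)}=\sigma_s\int g\,dW$. Here $s$ is on the same side as the block, no later than its start, and within distance $\ell$ of its end. The Burkholder–Davis–Gundy inequality in each coordinate, with Minkowski's inequality, gives
$$\|\xi\|_p+\|\xi^{(s)}\|_p\lesssim\sqrt d,\qquad \Big|\int g\mu\,dt\Big|\lesssim\sqrt{dh}.\tag{A.1}$$
Under Assumption 2 we also have
$$\|\xi-\xi^{(s)}\|_4\lesssim\sqrt{d\ell},\qquad\|\sigma_t-\sigma_s\|_4\lesssim\sqrt{d|t-s|}.\tag{A.2}$$
With $|\cdot|_*$ the nuclear norm,
$$c_t\preceq2c_s+2(\sigma_t-\sigma_s)(\sigma_t-\sigma_s)^\top,\qquad|c_t-c_s|_*\lesssim\sqrt d\,|\sigma_t-\sigma_s|.\tag{A.3}$$
The regularity bounds extend to $\tau-$ by Fatou's lemma.

### A.1 Proof of Proposition 3.1

The case $l=0$ follows from $|c_t|\le\operatorname{tr}c_t\le Kd$. Let $l\ge1$. The pilot and the window lie within distance $\ell=(k+1)h_*+b$ of $\tau$. By (3),
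$$\ell^2\lesssim k^2/n+k^{-2}\lesssim1/k.$$

Let $s$ be the start of the pilot. Let $P_j$ project onto $\{Z_1,\dots,Z_j\}^\perp$, with $P_0=I$, and put
$$C_j=P_jc_sP_j,\qquad\theta_j=\operatorname{tr}C_{j-1}-\operatorname{tr}C_j\ge0.$$
Then $|C_j|$ is nonincreasing and $\sum_j\theta_j\le Kd$. Since $P_{j-1}-P_j$ projects onto the span of $P_{j-1}Z_j$,
$$|C_{j-1}^{1/2}Z_j|^2=\theta_j|P_{j-1}Z_j|^2\le\theta_j|Z_j|^2.$$
Let $\mathbb E_{j-1}$ condition on $\mathcal F_{s+(j-1)h_*}$ and on the noise before the $j$th block. We have $\mathbb E_{j-1}|Z_j|^2\lesssim d$, so Cauchy–Schwarz gives
$$\mathbb E_{j-1}|C_{j-1}^{1/2}Z_j|\lesssim(d\,\mathbb E_{j-1}\theta_j)^{1/2}.\tag{A.4}$$

Write $Z_j=\xi_j^{(s)}+\eta_j+R_j$. By (A.1) and (A.2), $\mathbb E|R_j|^4\lesssim d^2\ell^2$. Conditionally, $V=C_{j-1}^{1/2}\xi_j^{(s)}$ is centered Gaussian, and
$$\mathbb E_{j-1}|V|^2\ge\operatorname{tr}(C_{j-1}c_s)=|C_{j-1}|^2.$$
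A centered Gaussian vector satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. By Hölder's inequality, it therefore satisfies $\mathbb E|V|\ge(\mathbb E|V|^2/3)^{1/2}$. Adding independent centered noise cannot decrease the expected norm. Hence
$$\mathbb E_{j-1}|C_{j-1}^{1/2}Z_j|\ge3^{-1/2}|C_{j-1}|-|C_{j-1}|^{1/2}\,\mathbb E_{j-1}|R_j|.$$
Together with (A.4) and Young's inequality, this yields
$$\mathbb E|C_{j-1}|^2\lesssim d\,\mathbb E\theta_j+d^2\ell^2.$$
Averaging over $j\le2^l$ and using monotonicity gives
$$\mathbb E|Q_lc_sQ_l|^2\lesssim d^22^{-l}+d^2\ell^2\lesssim d^22^{-l}.$$

It remains to replace $s$ by $t$. There is a constant $C$ such that
$$c_t\preceq C(c_s+I+D),\qquad D\succeq0,\qquad\mathbb E|D|^2\lesssim d^2\ell^2.$$
If $s$ and $t$ are on the same side, this follows from (A.2) and (A.3). Under (P1), apply (A.3) from $t$ to $\tau$, then Assumption 3(a), and then (A.3) from $\tau-$ to $s$. The norm $|\cdot|$ is monotone on positive semidefinite matrices, and $|I|^2=d\le d^2/k$. The claim follows. ∎

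### A.2 Proof of Proposition 3.2

Fix one window $\mathcal I$, with left endpoint $s$, and let $c_*$ be $c_{\tau-}$ or $c_\tau$ accordingly. Put $\hat A=\operatorname{diag}(f_i(\hat J^i))$. We bound $\operatorname{tr}(\hat A(\hat c-c_*))$ in $L^2$.

For diagonal $A$, let $B_l(A)=Q_lAQ_l-Q_{l+1}AQ_{l+1}$, and write $\hat B_l=B_l(\hat A)$. The projections are nested, so
$$\sum_lB_l(A)=A,\qquad B_l=Q_lB_lQ_l,\qquad|B_l(A)|_{op}\le2|A|_{op},\qquad\operatorname{rank}B_l\le2^{l+2}\ \ (l<L).$$
By (4), $\operatorname{tr}(\hat A\hat c)=\sum_l\operatorname{tr}(\hat B_lS_l)$. The block lengths satisfy
$$\sum_l\sqrt{h_l}\lesssim\sqrt{h_L}\le\sqrt b,\qquad\sum_lN_l^{-1/2}\lesssim(h_L/h_*)^{1/2}\lesssim d^{-1/12}.\tag{A.5}$$

Let $x=\int g\,dX$, with primes referring to $g'$. Writing $\operatorname{av}$ for the average over the blocks of level $l$, decompose $S_l=\bar c_l+D_l+E_l+M_l$, where
$$\bar c_l=\operatorname{av}\int gg'c\,dt,\qquad D_l=\operatorname{av}(xx'^\top-\xi\xi'^\top),$$
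$$E_l=\operatorname{av}(UU'^\top-xx'^\top),\qquad M_l=\operatorname{av}(\xi\xi'^\top)-\bar c_l.$$

*Step 1: bias and drift.* With $\bar c=b^{-1}\int_{\mathcal I}c_t\,dt$,
$$\sum_l\operatorname{tr}(\hat B_l\bar c_l)-\operatorname{tr}(\hat Ac_*)=\operatorname{tr}\big(\hat A(\bar c-c_*)\big)+\sum_l\operatorname{tr}\big(\hat B_l(\bar c_l-\bar c)\big).$$
The first term has $L^2$ norm $\lesssim d\sqrt{b+\delta}$ by Assumption 1. On a block starting at $t_0$,
$$\int(gg'-h_l^{-1})\,c_t\,dt=\int(gg'-h_l^{-1})(c_t-c_{t_0})\,dt.$$
The $l$th remaining term therefore has norm $\lesssim d\sqrt{h_l}$. For $L\ge1$ this follows from (A.2) and (A.3). For $L=0$ it follows from Assumption 1, because $\hat B_0$ is diagonal. Also $\|\operatorname{tr}(\hat B_lD_l)\|_2\lesssim d\sqrt{h_l}$ by (A.1). By (A.5), the total is $\lesssim d\sqrt{b+\delta}$.

*Step 2: noise.* Condition on $\mathcal F$ and on the noise outside $\mathcal I$, which fixes $\hat B_l$. The block terms
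$$x'^\top\hat B_l\eta+\eta'^\top\hat B_lx+\eta'^\top\hat B_l\eta$$
are then independent and centered. With $s_l=(nh_l^2)^{-1}$, (2) bounds their conditional variances by a constant times
$$s_l(|x|^2+|x'|^2)+s_l^2\operatorname{rank}\hat B_l.$$
We have $s_l\le d2^{-l}$ for all $l$, and $s_L^2\le d/k$. The expectation of the last display is thus $\lesssim d^22^{-l}$, including for $l=L$. Hence
$$\|\operatorname{tr}(\hat B_lE_l)\|_2\lesssim d\,(2^lN_l)^{-1/2}.\tag{A.6}$$

*Step 3: replacing the estimated jumps.* Enlarge $\mathcal F_t$ by all the noise. For $\mathcal I_+$ under (P2), enlarge it also by the increments of $W$ after $\mathcal I_+$. Call the result $\mathcal G_t$. On $\mathcal I$, $W$ remains a Brownian motion, and every $Q_l$ is $\mathcal G_s$-measurable. Under (P2), the latter statement uses Assumption 3(b).

The matrix $A^0=\operatorname{diag}\big(f_i(\mathbb E[J^i|\mathcal F_{\tau-h_*-b}])\big)$ is also $\mathcal G_s$-measurable. By (1) and Assumption 1,
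$$\big\||\hat A-A^0|_{op}\big\|_{12}\lesssim d^{1/12}\sqrt b.$$
Moreover,
$$\big|\operatorname{tr}\big(B_l(\hat A-A^0)M_l\big)\big|\le|\hat A-A^0|_{op}\,G_l,\qquad G_l=\sum_{j=l}^{l+1}\sum_{i=1}^d|(Q_jM_lQ_j)_{ii}|.$$
If $L=0$, Burkholder's inequality in each coordinate gives $\|G_0\|_3\lesssim dN_0^{-1/2}$.

If $L\ge1$, let $M_l^0$ be $M_l$ with $\sigma$ frozen at $s$. Given $\mathcal G_s$, the entry $(Q_jM_l^0Q_j)_{ii}$ equals $(Q_jc_sQ_j)_{ii}$ times an average of $N_l$ independent centered variables with bounded moments. The factors $(Q_jc_sQ_j)_{ii}$ sum to at most $Kd$. By (A.1)–(A.3) and Hölder's inequality, $\||M_l-M_l^0|_*\|_3\lesssim d\sqrt b$. The nuclear norm bounds the sum of the absolute diagonal entries, so
$$\|G_l\|_3\lesssim d\big(N_l^{-1/2}+\sqrt b\big).$$
Here $d\le n$, and hence $(L+1)\sqrt b\lesssim d^{-1/8}\log(2d)\lesssim d^{-1/12}$.

In both cases (A.5) gives $\sum_l\|G_l\|_3\lesssim d^{11/12}$. By Hölder's inequality, replacing $\hat A$ by $A^0$ in $\sum_l\operatorname{tr}(\hat B_lM_l)$ costs $\lesssim d\sqrt b$ in $L^2$.

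*Step 4: the martingale term.* Put $B=B_l(A^0)$. On a block starting at $t_0$, let $\xi_t=\int_{t_0}^tg\sigma\,dW$. Itô's formula gives
$$\xi'^\top B\xi-\int gg'\operatorname{tr}(Bc_t)\,dt=\int\big(g_t\xi_t'+g_t'\xi_t\big)^\top B\sigma_t\,dW_t.$$
These terms are orthogonal across blocks. To bound their variances, it suffices to bound $\mathbb E[\xi_t^\top Bc_tB\xi_t]$, since the primed term is treated identically.

For $l=0$, this expectation is $\lesssim d^2$. For $l\ge1$, (A.1)–(A.3) bound it by
$$2\int_{t_0}^tg_u^2\,\mathbb E\operatorname{tr}(Bc_{t_0}Bc_u)\,du+O(d^2h_l).$$
We have $\operatorname{tr}(Bc_{t_0}Bc_u)\le|B|_{op}^2\,|Q_lc_{t_0}Q_l|\,|Q_lc_uQ_l|$ and $h_l\le b\le4/k$. Proposition 3.1 therefore gives the bound $\lesssim d^22^{-l}$. Thus $\operatorname{tr}(BM_l)$ satisfies the bound in (A.6) as well.

Finally, summing a geometric series and using $k^3\le d$,
$$\sum_l(2^lN_l)^{-1/2}\lesssim b^{-1/2}\big((nd)^{-1/4}+n^{-1/4}d^{-1/8}k^{-3/8}\big)\lesssim b^{-1/2}n^{-1/4}d^{-1/8}k^{-3/8}.$$
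Add the four steps for both windows and divide by $d$. ∎

### A.3 Proof of Corollary 3.3

For part 1 with $d\le n^2$, take $L=0$ and $b=\langle n^{-1/4}d^{-1/8}\rangle$.

For part 2 with $d\le n$, let $k$ be the largest power of two not exceeding $d^{1/3}$, and take $b=\langle(nd)^{-1/4}\rangle$. Use (P1), (P2) or (P3) under Assumption 3(a), (b) or (c), respectively. In the last case, $\delta\lesssim d^{1/3}n^{-1/2}\lesssim b$.

For part 3, use (P3). Let $k$ be the largest power of two not exceeding $n^{2/11}d^{-1/11}$, and take $b=\langle n^{-7/22}d^{-1/11}\rangle$.

Each choice satisfies (3) and makes the bound of Proposition 3.2 of order $b$.

For larger $d$, split the stocks into groups with sizes in $[n^2/2,n^2]$ for part 1 and in $[n/2,n]$ for part 2. The groups inherit the assumptions, and each has error $\lesssim n^{-1/4}$. The target $\Lambda$ is a convex combination of the group targets. ∎

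### A.4 Proof of Proposition 4.1

Take $h=(nd)^{-1/2}\vee n^{-1}$ for part 1 and $h=n^{-1/2}d^{-1/4}\vee n^{-1}$ for part 2. Put
$$N=\lceil h^{-1/2}\rceil,\qquad b=Nh,\qquad\rho=\frac1{6\sqrt N},\qquad\phi_t=\Big(1-\frac{t-\tau}b\Big)^+\mathbb 1_{\{t\ge\tau\}}.$$
With independent Brownian motions $W^0,\dots,W^d$ on $[0,\infty)$ and $\vartheta\in\{0,\rho\}$, let
$$X_t^i=\int_0^t(1+\vartheta\phi_u)^{1/2}\,dW_u^0+W_t^i+\mathbb 1_{\{t\ge\tau\}}.$$
Since $\rho\le\sqrt b$, the assumptions hold. Also $\Lambda=\vartheta$.

Let $C_W$ and $C$ be the covariance matrices of $W^0$ and $V=\int_0^\cdot\sqrt\phi\,dW^0$ at the observation times. Then $C\preceq C_W$. The law $P_\vartheta$ of the data is Gaussian, with mean free of $\vartheta$ and covariance
$$\Sigma+\vartheta\,C\otimes\mathbf 1\mathbf 1^\top,\qquad\Sigma=C_W\otimes(\mathbf 1\mathbf 1^\top+I)+I.$$

Divide $[\tau,\tau+b]$ into $N$ blocks of length $h$. Split $V$ into its conditional expectation given the block increments and the residual. This gives $C=C_1+C_2$, with $C_1,C_2\succeq0$ and $\operatorname{rank}C_1\le N$. The residual consists of independent bridges. Each has variance at most $h$ and covers at most $2nh$ observations. Thus $|C_2|\le2\sqrt N\,nh^2$. If $h=1/n$, then $C_2=0$.

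Write $|D|_\Sigma=|\Sigma^{-1/2}D\Sigma^{-1/2}|$. Since $C_1\otimes\mathbf 1\mathbf 1^\top\preceq\Sigma$ and $I\preceq\Sigma$,
$$|C_1\otimes\mathbf 1\mathbf 1^\top|_\Sigma\le\sqrt N,\qquad|C_2\otimes\mathbf 1\mathbf 1^\top|_\Sigma\le d\,|C_2|,\qquad|C_2\otimes I|_\Sigma\le\sqrt d\,|C_2|.$$
Let $\tilde P$ be the Gaussian law with the same mean and covariance $\Sigma+D$, where
$$D=\rho\,C\otimes\mathbf 1\mathbf 1^\top\ \text{ in part 1},\qquad D=\rho\,(C_1\otimes\mathbf 1\mathbf 1^\top+C_2\otimes I)\ \text{ in part 2}.$$
In both cases $|D|_\Sigma\le3\rho\sqrt N=1/2$. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}D\Sigma^{-1/2}$, then
$$\chi^2(\tilde P,P_0)=\prod_j(1-\lambda_j^2)^{-1/2}-1<1.$$

In part 1, $\tilde P=P_\rho$. In part 2, each stock has the same law under $\tilde P$ and $P_\rho$, so an additive estimator has the same mean under both.

Suppose the estimator has root mean squared error at most $R$ under $P_0$ and $P_\rho$. By Cauchy–Schwarz, its means under $\tilde P$ and $P_0$ differ by at most $R$. Both biases are at most $R$, so $\rho\le3R$. Since $\rho\asymp h^{1/4}$, both claims follow. ∎

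### A.5 Proof of Proposition 4.2

By Proposition 4.1(1), we may assume $d\le n^2$. We use three known devices:

- revealing the efficient price on a coarse grid, as in Gloter and Jacod (2001);
- expressing a score as a conditional expectation by integration by parts, as in Gobet (2001);
- Hermite expansions of Gaussian mixtures, as in Wu and Yang (2020).

*Step 1: the model.* Let $b=\frac14n^{-1/4}d^{-1/8}$, and let $\bar\tau$ be uniform on $[\tau+b,\tau+2b]$. Divide $[\tau,\bar\tau)$ into $\lceil b\sqrt n\rceil$ equal *cells*. Since $b\sqrt n\ge1/4$, their length $H$ lies in $[n^{-1/2}/5,\,2n^{-1/2}]$. Divide each cell into
$$T=T_0\lceil d^{1/4}\rceil$$
blocks of length $h=H/T$. The absolute integer constant $T_0$ is fixed in Step 2.

For each block, independently draw $\beta\in[3,4]$ and $\gamma\in[1,2]$, each with density $2\sin^2(\pi x)$. For each stock and block, draw independent fair signs $s_1,s_2$, and put
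$$u^i=s_1\sqrt{\beta+s_2\gamma}.$$
All these variables, and $\bar\tau$, are $\mathcal F_0$-measurable.

Set $X_0=0$ and $J^i=1$. With independent Brownian motions $G^i,W^0,W^i$, the continuous part of $X^i$ has increments
$$dG_t^i+u^i\,dW_t^0+\sqrt{v-(u^i)^2}\,dW_t^i$$
on each block, and $\sqrt8\,dG_t^i$ outside $[\tau,\bar\tau)$. The parameter is $v\in[7,7+\rho]$, where $\rho\le\sqrt b$.

Then $c^{ii}_t=8+(v-7)\mathbb 1_{[\tau,\bar\tau)}(t)$ and $\Lambda=v-7$. For $s,t\ge\tau$,
$$\mathbb E(c_t^{ii}-c_s^{ii})^2\le\rho^2|t-s|/b\le|t-s|.$$
Thus Assumptions 1 and 3(b) hold.

Reveal $\bar\tau$, the path of $X$ outside $[\tau,\bar\tau)$, and $X$ at all cell endpoints. Within each cell, subtract the efficient price at its start from the data. Given $\bar\tau$, the cells are then independent. The remaining increments and noise are independent of them and have a law free of $v$. We show that each cell has Fisher information $\lesssim T$ for $v$.

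*Step 2: coordinates in a cell.* Measure time from the start of the cell, and let $t_j$ be its observation times. Represent a path $f$ by the vector $((f(t_j))_j,f(H))$. Apply the linear map that turns $((G^i_{t_j}+\epsilon^i_j)_j,G^i_H)$ into a standard normal vector, and let $\tilde f$ be the image of $f$.

The variables $G^i_{t_j}+\epsilon^i_j-t_jG^i_H/H$ are independent of $G^i_H$ and have covariance $\succeq I$. Therefore
$$|\tilde f|^2\le\frac{f(H)^2}H+\sum_j\Big(f(t_j)-\frac{t_j}Hf(H)\Big)^2\le17\sqrt n\,\sup f^2.\tag{A.7}$$
In particular, the map is a contraction on vectors with $f(H)=0$.

Consider the path that follows the increments of $W^0$ on one block and is constant elsewhere. Its image is $\xi e+r$, where:

- $\xi$ is now a standard normal scalar;
- $e$ is the image of the ramp that rises linearly from $0$ to $\sqrt h$ on the block and then stays constant;
- $r$ is the image of an independent Brownian bridge on the block.

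Write $\xi'e+r'$ for the same decomposition of $W^i$. The data of one stock are a standard normal vector plus $\sum_{m=1}^Tz_m$. Omitting the block and stock indices,
$$z=\zeta e+\varrho,\qquad\zeta=u\xi+\sqrt{v-u^2}\,\xi',\qquad\varrho=ur+\sqrt{v-u^2}\,r'.$$

By (A.7) and the Gaussian tail of the Brownian supremum, there is an absolute $C_0$, independent of $T_0$, with
$$|e|\le C_0T^{-1/2},\qquad\|z\|_p\le C_0\sqrt{p/T}\quad(p\ge1).\tag{A.8}$$
Fix $T_0\ge100C_0^2$. Expanding the exponential gives $\mathbb E\exp(|z|^2)\le2$.

Since $T\lesssim\sqrt n$, a block contains $\lesssim\sqrt n/T$ observations. The vector of sampled bridge values thus has $L^p$ norm $\lesssim(h\sqrt n/T)^{1/2}\lesssim T^{-1}$. By contraction,
$$\|r\|_p+\|r'\|_p\lesssim T^{-1}.\tag{A.9}$$

*Step 3: offsetting a change in $v$.* Let $\omega=(\xi_m,\beta_m,\gamma_m,r_m)_{m\le T}$ collect the common variables. Given $\omega$, the stocks are i.i.d., and the $z_m$ of one stock are independent and symmetric. Write $\mathbb E_\omega$ for conditional expectation, and $\kappa_2,\kappa_4$ for the conditional cumulant tensors of $z$.

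We have $\mathbb E_\omega u^2=\beta$ and $\mathbb E_\omega u^4=\beta^2+\gamma^2$. Hence
$$\kappa_2=\big(v+\beta(\xi^2-1)\big)e^{\otimes2}+\beta\xi\,(e\otimes r+r\otimes e)+\beta\,r^{\otimes2}+(v-\beta)\,\mathbb E[r'^{\otimes2}].$$
With $H_4(\xi)=\xi^4-6\xi^2+3$, the conditional fourth cumulant of $\zeta$ is
$$k_4=\gamma^2H_4(\xi)-2\beta^2\xi^4.$$

Define the differential operator
$$\mathcal D=\partial_v+\sum_{m=1}^TV(\xi_m,\beta_m,\gamma_m)\cdot\nabla_{(\xi_m,\beta_m,\gamma_m)},\qquad V=\Big(\frac{-\xi}{\beta(1+\xi^2)},\ \frac1{1+\xi^2},\ \frac{\lambda H_4(\xi)}\gamma\Big).$$
Direct differentiation shows that
$$\mathcal D(\beta\xi)=0,\qquad\mathcal D\big(v+\beta(\xi^2-1)\big)=0.$$
Further, $\mathcal Dk_4$ equals $2\lambda H_4(\xi)^2$ plus terms free of $\lambda$ and $v$. We choose the absolute constant $\lambda$ so that $\mathbb E[\mathcal Dk_4]=0$.

The two identities leave
$$\mathcal D\kappa_2=\frac{r^{\otimes2}+\xi^2\,\mathbb E[r'^{\otimes2}]}{1+\xi^2}.$$
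Before the linear map of Step 2 is applied, these matrices have disjoint supports for different blocks, and each has $L^2$ norm $\lesssim T^{-2}$. The map is a contraction on bridges, so
$$\Big\|\sum_m\mathcal D\kappa_{2,m}\Big\|_2\lesssim T^{-3/2}.\tag{A.10}$$

Next, differentiate $z$ with $s_1,s_2,\xi',r'$ held fixed. Both $u^2$ and $v-u^2$ are at least one. Thus (A.8) and (A.9) give
$$\|\zeta\|_p+\|\mathcal D\zeta\|_p\lesssim1,\qquad\|\varrho\|_p+\|\mathcal D\varrho\|_p\lesssim T^{-1},\qquad\|\mathcal Dz\|_p\lesssim T^{-1/2}.$$
By multilinearity, $\mathcal D\kappa_4$ equals $(\mathcal Dk_4)e^{\otimes4}$ plus a bounded number of joint fourth cumulants, each containing $\varrho$ or $\mathcal D\varrho$. By Hölder's inequality, these have $L^2$ norm $\lesssim T^{-5/2}$. The leading terms have $L^2$ norm $\lesssim T^{-2}$ and are independent and centered across blocks. Consequently,
$$\Big\|\sum_m\mathcal D\kappa_{4,m}\Big\|_2\lesssim T\cdot T^{-5/2}+T^{1/2}\cdot T^{-2}\lesssim T^{-3/2}.\tag{A.11}$$

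*Step 4: one stock.* Let $q$ be the conditional density of one stock's data given $\omega$. We claim that
$$\mathbb E\int\frac{(\mathcal Dq)^2}q\lesssim T^{-3}.\tag{A.12}$$

We use two facts. First, for a probability measure $P$ and a positive function $F_0$, Cauchy–Schwarz gives
$$\int\frac{(P*F)^2}{P*F_0}\le\int\frac{F^2}{F_0}.\tag{A.13}$$
Second, let $\varphi$ be the standard normal density and let $\Theta_j$ be symmetric tensors. Parseval's identity for Hermite polynomials and uniqueness of Laplace transforms give
$$\int\exp\Big(a\cdot y-\frac{|a|^2}2\Big)F(y)\,dy=\sum_j\frac{\langle\Theta_j,a^{\otimes j}\rangle}{j!}\ \ \text{for all }a\quad\Longrightarrow\quad\int\frac{F^2}\varphi=\sum_j\frac{|\Theta_j|^2}{j!},\tag{A.14}$$
whenever the last sum is finite.

Let $P$ and $P_{-m}$ be the conditional laws of $\sum_jz_j$ and $\sum_{j\ne m}z_j$. Define
$$q_m(y)=\mathbb E_\omega\varphi(y-z_m),\qquad p_m(a)=\tfrac12\langle\mathcal D\kappa_{2,m},a^{\otimes2}\rangle+\tfrac1{24}\langle\mathcal D\kappa_{4,m},a^{\otimes4}\rangle,$$
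and put $R_m=\mathcal Dq_m-p_m(\nabla)q_m$. Then $q=P*\varphi=P_{-m}*q_m$, and
$$\mathcal Dq=P*\Big(\sum_mp_m(\nabla)\varphi\Big)+\sum_mP_{-m}*R_m.\tag{A.15}$$
Measure these terms in the norm $F\mapsto(\mathbb E\int F^2/q)^{1/2}$. By (A.10), (A.11), (A.13) and (A.14), the first has norm $\lesssim T^{-3/2}$.

For $F=R_m$, the transform in (A.14) is
$$\mathcal D\Phi-p_m\Phi,\qquad\Phi(a)=\mathbb E_\omega\exp(a\cdot z_m).$$
By symmetry, $\mathcal D\log\Phi=p_m+O(|a|^6)$. Therefore $\Theta_j=0$ for $j<6$. For $j\ge6$, comparing coefficients gives
$$|\Theta_j|\le j\,\mathbb E_\omega\big[|\mathcal Dz||z|^{j-1}\big]+j^2|\mathcal D\kappa_2|\,\mathbb E_\omega|z|^{j-2}+j^4|\mathcal D\kappa_4|\,\mathbb E_\omega|z|^{j-4}.$$
By Hölder's inequality, uniformly in $j$,
$$|\Theta_j|\lesssim j^4\big(\mathbb E_\omega|\mathcal Dz|^2\big)^{1/2}\big(\mathbb E_\omega|z|^{2j}\big)^{(j-1)/(2j)},\qquad\|\Theta_j\|_4\lesssim j^4\|\mathcal Dz\|_8\|z\|_{8j}^{j-1}.$$
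Using (A.8), $j^j\le3^jj!$ and the choice of $T_0$,
$$\sum_{j\ge6}\frac{\|\Theta_j\|_4}{\sqrt{j!}}\lesssim T^{-1/2}\sum_{j\ge6}j^4\Big(\frac{24C_0^2}T\Big)^{(j-1)/2}\lesssim T^{-3}.$$

Jensen's inequality gives $q_m\ge\varphi\exp(-\mathbb E_\omega|z|^2/2)$. By (A.14) and Cauchy–Schwarz,
$$\mathbb E\int\frac{R_m^2}{q_m}\le\big(\mathbb E\exp(|z|^2)\big)^{1/2}\Big(\sum_{j\ge6}\frac{\|\Theta_j\|_4}{\sqrt{j!}}\Big)^2\lesssim T^{-6}.$$
By (A.13), the last sum in (A.15) has norm $\lesssim T\cdot T^{-3}$. This proves (A.12).

*Step 5: all stocks.* The density of the data in the cell is
$$\bar q_v(y^1,\dots,y^d)=\mathbb E\prod_{i=1}^dq(y^i).$$
Let $w$ be the joint density of $(\xi,\beta,\gamma)$, and let $\psi_m$ be $\operatorname{div}(wV)/w$ evaluated at block $m$. The density $2\sin^2(\pi x)$ vanishes at the endpoints and has finite Fisher information. The $\psi_m$ are therefore independent and centered, with bounded variance.

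Express $\partial_v$ through $\mathcal D$ and integrate by parts in $(\xi_m,\beta_m,\gamma_m)$. This is justified because $q$ and its first derivatives grow at most polynomially in $\omega$. We obtain
$$\frac{\partial_v\bar q_v}{\bar q_v}=\mathbb E\Big[\sum_{i=1}^d\frac{\mathcal Dq}q(y^i)+\sum_{m=1}^T\psi_m\ \Big|\ y^1,\dots,y^d\Big].$$
Given $\omega$, the terms of the first sum are independent and centered. By (A.12), the Fisher information of the cell is $\lesssim dT^{-3}+T\lesssim T$.

Summing over cells, the total information is $\lesssim b\sqrt n\,T\lesssim1/b$, uniformly in $v$ and $\bar\tau$. The $L^1$ norm of the derivative of a density is at most the square root of its Fisher information. The laws at $v=7$ and $v=7+\rho$ are thus at total variation distance $\lesssim\rho/\sqrt b$.

Take $\rho$ to be a small absolute multiple of $\sqrt b$, so that this distance is at most $1/2$. Every estimator then errs by at least $\rho/2$ with probability at least $1/4$ under one of the two laws. Since $\rho\asymp n^{-1/8}d^{-1/16}$, the proof is complete. ∎

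## References

Aït-Sahalia, Y., Fan, J., Laeven, R.J.A., Wang, C.D. and Yang, X. (2017) *Estimation of the continuous and discontinuous leverage effects*, Journal of the American Statistical Association 112, 1744–1758.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014) *Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency*, Annals of Statistics 42, 1312–1346.

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2019) *Estimating the spot covariation of asset prices: Statistical theory and empirical evidence*, Journal of Business and Economic Statistics 37, 419–435.

Bibinger, M., Neely, C. and Winkelmann, L. (2019) *Estimation of the discontinuous leverage effect: Evidence from the NASDAQ order book*, Journal of Econometrics 209, 158–184; arXiv:1704.06537.

Chen, D., Mykland, P.A. and Zhang, L. (2020) *The five trolls under the bridge: Principal component analysis with asynchronous and noisy high frequency data*, Journal of the American Statistical Association 115, 1960–1977.

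Chen, Y., Epperly, E.N., Tropp, J.A. and Webber, R.J. (2025) *Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations*, Communications on Pure and Applied Mathematics 78.

Dai, C., Lu, K. and Xiu, D. (2019) *Knowing factors or factor loadings, or neither? Evaluating estimators of large covariance matrices with noisy and asynchronous data*, Journal of Econometrics 208, 43–79.

Gloter, A. and Jacod, J. (2001) *Diffusions with measurement errors. I. Local asymptotic normality*, ESAIM: Probability and Statistics 5, 225–242.

Gobet, E. (2001) *Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach*, Bernoulli 7, 899–912.

Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009) *Microstructure noise in the continuous case: The pre-averaging approach*, Stochastic Processes and their Applications 119, 2249–2276.

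Lee, S. and Mykland, P.A. (2012) *Jumps in equilibrium prices and market microstructure noise*, Journal of Econometrics 168, 396–406.

Liu, Y. (2026) *Volatility of volatility and leverage under infinite-variation jumps: A square-root law*, arXiv:2612.00542.

Meyer, R.A., Musco, C., Musco, C. and Woodruff, D.P. (2021) *Hutch++: Optimal stochastic trace estimation*, Symposium on Simplicity in Algorithms, 142–155.

Munk, A. and Schmidt-Hieber, J. (2010) *Lower bounds for volatility estimation in microstructure noise models*, arXiv:1002.3045.

Wu, Y. and Yang, P. (2020) *Optimal estimation of Gaussian mixtures via denoised method of moments*, Annals of Statistics 48, 1981–2007.

Xia, N. and Zheng, X. (2018) *On the inference about the spectral distribution of high-dimensional covariance matrix based on high-frequency noisy observations*, Annals of Statistics 46, 500–525.
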